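\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbF}{\mathbb{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ang}[1]{\langle #1 \rangle}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\DeclareMathOperator{\eH}{H}
\DeclareMathOperator{\CR}{CR}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\im}{im}

\title{A short proof of the edge theorem\\ for the asymptotic spectrum of tensors}
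\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alman, Li and Pratt proved that, for $3$-mode tensors over any field, Strassen's upper support functionals with a vanishing weight are spectral points. They also showed that these functionals are computed by the Harder--Narasimhan filtration, that they measure how much matrix multiplication can be extracted from tensor powers, and that no other spectral point agrees with one of them on matrix multiplication tensors.

We give a short, self-contained proof of all four statements. Two arguments account for most of the saving. First, away from the endpoints of the edge, the Harder--Narasimhan formula is an integral of weighted cover numbers. Its monotonicity is then immediate, so neither Strassen's star-convexity theorem nor his duality theorem is needed. Second, greedily chosen slices and random $0/1$ vectors restrict a semistable tensor to a large matrix multiplication tensor over the ground field itself. This replaces both basis shifting and field extension.
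\end{abstract}

\section{Introduction}

Fix an arbitrary field $\bbF$. A \emph{tensor} is an element $T$ of a product $U\otimes V\otimes W$ of finite-dimensional $\bbF$-vector spaces, called its modes. We write $T\geq S$, and call $S$ a \emph{restriction} of $T$, if $S$ arises by applying a linear map to each mode of $T$. The motivating examples are the matrix multiplication tensors
\[ \ang{E,H,L}=\sum_{i=1}^E\sum_{j=1}^H\sum_{k=1}^L x_{ij}y_{jk}z_{ki}. \]

\paragraph{Asymptotic spectrum.}
A \emph{(universal) spectral point} is a map $\phi$ from tensors to nonnegative reals that is monotone under $\geq$, additive under $\oplus$, multiplicative under $\otimes$, and has $\phi(\ang{1,1,1})=1$. Strassen \cite{Str88} showed that these maps govern restrictions between large tensor powers. His theorem does not say what they are.

\paragraph{Support functionals.}
As candidates, Strassen \cite{Str91} introduced the \emph{upper support functionals}. For a probability vector $\theta=(\theta_1,\theta_2,\theta_3)$, put
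\begin{equation}\label{eq:zeta}
\zeta^\theta(T)=\min_{\text{bases}}2^{\eH_\theta(\supp T)},
\qquad
\eH_\theta(\Phi)=\max_{P\in\calP(\Phi)}\sum_{i=1}^3\theta_i\eH(P_i).
\end{equation}
Here $\supp T$ is the set of index triples with nonzero coefficient, $\calP(\Phi)$ is the set of distributions on $\Phi$, and $\eH(P_i)$ is the entropy of the $i$-th marginal. Over $\mathbb C$, Sakabe, Do\u{g}an and Walter \cite{SDW26} identified $\zeta^\theta$ with the quantum functional of \cite{CVZ23}, which is a spectral point. Alman, Li and Pratt \cite{ALP26} treated all fields when $\theta$ lies on an \emph{edge}, meaning that one weight is zero. They also proved a uniqueness statement that was new even over $\mathbb C$.

\paragraph{Previous proofs.}
The proof in \cite{ALP26} squeezes a spectral point between two bounds, and shows that the bounds meet by means of the Harder--Narasimhan (HN) filtration. The existence of that spectral point comes from Strassen's star-convexity theorem \cite[Theorem~6.5]{Str88}. The upper bound is evaluated using optimality conditions for entropy maximization and the max-flow min-cut theorem. The lower bound uses a normal form over infinite fields, refining the basis shifting of \cite{Str88,WZ26}. Finite fields are then reached through the invariance of semistability and of asymptotic restriction under field extension.

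Parts of this argument have since been revisited. Vrana and Zuiddam \cite{VZ26} derive star-convexity over every field from a general interpolation theorem, which simplifies the first input. Diao \cite[Proposition~2]{Diao26} reproves the HN formula for $\zeta^\theta$ while studying the lower support functional. Barez \cite{Bar26}, whose work we know only through the account in \cite{Diao26}, relates $\zeta^\theta$ over an algebraic closure to weighted asymptotic slice rank. We know of no proof of the extraction and uniqueness statements other than the original one.

\subsection{Our results}

We reprove the main theorem of \cite{ALP26} in full. We state it for the edge $\theta_3=0$; the other two edges follow by permuting the modes. The HN filtration and semistability are defined in Section~\ref{sec:spaces}.

\begin{theorem}[{\cite[Theorem~8.5 and Corollaries~8.7--8.10]{ALP26}}]\label{thm:main}
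Let $\bbF$ be any field. For $\rho\in[0,1]$ and $\theta=(\rho,1-\rho,0)$, the following hold.
\begin{enumerate}
\item[(i)] The functional $\zeta^\theta$ is a spectral point.
\item[(ii)] If $(n_u,m_u)$ are the dimensions of the subquotients of the HN filtration of $T$, then
\[ \zeta^\theta(T)=\sum_{u:\;n_um_u\neq0}n_u^\rho m_u^{1-\rho}. \]
Any bases adapted to this filtration attain the minimum in \eqref{eq:zeta}.
\item[(iii)] For every $T$, the value $\zeta^\theta(T)$ equals
\[ \xi_\rho(T):=\sup\bigl\{(E^\rho HL^{1-\rho})^{1/N} : N\geq1,\ T^{\otimes N}\geq\ang{E,H,L}\bigr\}. \]
\end{enumerate}
Conversely:
\begin{enumerate}
\item[(iv)] Every spectral point $\phi$ with $\phi(\ang{1,h,1})=h$ for some $h\geq2$ equals $\zeta^{(\rho,1-\rho,0)}$ for some $\rho\in[0,1]$.
\end{enumerate}
\end{theorem}

The simplification comes from the next two results. Call a pair of subspaces $U'\subseteq U$, $V'\subseteq V$ a \emph{cover} of $T$ if $T\in U'\otimes V\otimes W+U\otimes V'\otimes W$. For $t>0$, the \emph{weighted cover number} is
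\[ \kappa_T(t)=\min\{t\dim U'+\dim V' : (U',V')\text{ is a cover of }T\}. \]
At $t=1$ this is the non-commutative rank \cite{FR04}.

\begin{theorem}\label{thm:integral}
Over any field, for every tensor $T$ and $0<\rho<1$,
\[ \zeta^{(\rho,1-\rho,0)}(T)=\rho(1-\rho)\int_0^\infty\kappa_T(t)\,t^{-1-\rho}\,dt. \]
\end{theorem}

\begin{theorem}\label{thm:compress}
Over any field, a semistable tensor with $\dim U=n\leq m=\dim V$ restricts to $\ang{1,\ceil{n/8},\ceil{m/(8n)}}$.
\end{theorem}

For infinite fields, Theorem~\ref{thm:compress} with better constants is \cite[Theorem~6.2]{ALP26}. Our argument recovers those constants in that case (Remark~\ref{rem:infinite}). We also get a direct proof of the formula for asymptotic commutative rank (Corollary~\ref{cor:acr}). We do not treat the separate results of \cite{ALP26} on abstract semirings, higher-mode tensors and algorithms.

\subsection{Technical overview}

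Write $Z_\rho(T)$ for the sum in Theorem~\ref{thm:main}(ii).

\paragraph{An explicit spectral point.}
We begin by showing that $Z_\rho$ is itself a spectral point. Additivity and multiplicativity follow from the way HN filtrations combine. The issue is monotonicity, since a restriction need not respect the filtration. But a restriction does send covers to covers, and $\kappa_T(t)=\sum_u\min(tn_u,m_u)$. Integrating against $\rho(1-\rho)t^{-1-\rho}$ turns each minimum into $n_u^\rho m_u^{1-\rho}$, which proves monotonicity.

\paragraph{Closing the loop.}
For any spectral point $\phi$ that agrees with $Z_\rho$ on matrix multiplication tensors, we then prove
\[ Z_\rho\leq\xi_\rho\leq\phi\leq\zeta^\theta\leq Z_\rho. \]
The first inequality is Theorem~\ref{thm:compress}, applied to one block of $T^{\otimes N}$. The second is immediate, the third is a count of types, and the fourth is Gibbs' inequality. As the loop forces equality, we never have to solve the entropy maximization in \eqref{eq:zeta}.

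\paragraph{Sources of the ideas.}
The use of the HN filtration and the squeeze between $\xi_\rho$ and $\zeta^\theta$ are due to \cite{ALP26}. So are the arguments for Lemmas~\ref{lem:product}, \ref{lem:combine}, \ref{lem:edge} and~\ref{lem:types}, and the passage to one block in Lemma~\ref{lem:extract}. We prove all of these here. Lemma~\ref{lem:gibbs} appears with the same proof in \cite[Lemma~2]{Diao26}, and Lemma~\ref{lem:flanders} is a known variant of a lemma of Flanders.

Covers have been linked to spectral points before, through weighted slice rank \cite{CLZ23} and through the cover property of \cite{VZ26}, which inequality~\eqref{eq:sym} below resembles. Those links are asymptotic, whereas Theorem~\ref{thm:integral} involves a single copy of $T$. The integral is modelled on the $K$-method of real interpolation \cite[Chapter~3]{BL76}.

\section{Preliminaries}

Logarithms are to base $2$. Every spectral point vanishes on the zero tensor, and we set $\zeta^\theta(0)=\xi_\rho(0)=0$.

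\subsection{Tensors}

A sum of tensors in the same space is a restriction of their direct sum. Hence every spectral point satisfies
\begin{equation}\label{eq:subadd}
\phi(T_1+\dots+T_q)\leq\phi(T_1)+\dots+\phi(T_q).
\end{equation}
We have $\ang{E,H,L}\otimes\ang{E',H',L'}\cong\ang{EE',HH',LL'}$. A tensor that involves only $a$ basis vectors of $U$ and $b$ basis vectors of $V$ is a restriction of $\ang{a,1,b}=\sum_{i,k}x_iy_kz_{ki}$, by substituting for the $z_{ki}$.

\subsection{Entropy}

We use the following textbook facts \cite[Chapters~2 and~11]{CT06}. \emph{Gibbs' inequality} says that $\eH(P)\leq-\sum_iP(i)\log a_i$ for every probability vector $a$, with equality for $a=P$. The \emph{type} of a sequence in $\Phi^N$ is its empirical distribution. There are at most $(N+1)^{|\Phi|}$ types. The number of sequences of a given type $P$ lies between $(N+1)^{-|\Phi|}2^{N\eH(P)}$ and $2^{N\eH(P)}$.

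\section{Matrix spaces and their covers}\label{sec:spaces}

Contracting $T\in U\otimes V\otimes W$ with an element of $W^*$ gives a linear map $U^*\to V$, called a \emph{slice} of $T$. The slices form a linear space. For a subspace $X\subseteq U^*$, let $T(X)\subseteq V$ be the sum of the images of $X$ under all slices. If $X$ is the annihilator of $U'$, then $(U',V')$ is a cover exactly when $T(X)\subseteq V'$. Therefore
\begin{equation}\label{eq:kappa}
\kappa_T(t)=\min_{X\subseteq U^*}\bigl(t\codim X+\dim T(X)\bigr).
\end{equation}

\subsection{Semistability}

Let $n=\dim U$ and $m=\dim V$ be positive. We call $T$ \emph{semistable of ratio $s=m/n$} if $\dim T(X)\geq s\dim X$ for all $X\subseteq U^*$. (The slope used in \cite{ALP26} is $1/s$.) By \eqref{eq:kappa}, this says that $\kappa_T(s)\geq m$, that is,
\begin{equation}\label{eq:sym}
\frac{\dim U'}{n}+\frac{\dim V'}{m}\geq1\qquad\text{for every cover }(U',V').
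\end{equation}
In particular, exchanging the first two modes preserves semistability.

Decompositions $U=U_1\oplus\dots\oplus U_q$ and $V=V_1\oplus\dots\oplus V_q$ cut $T$ into blocks $T_{u,v}\in U_u\otimes V_v\otimes W$. We say that $T$ is \emph{block triangular} if $T_{u,v}=0$ for $v>u$, and \emph{block diagonal} if $T_{u,v}=0$ for $v\neq u$.

\begin{lemma}\label{lem:triangular}
Let $T$ be block triangular. For every subspace $X\subseteq U^*$ there are subspaces $X_u\subseteq U_u^*$ with
\[ \dim X=\sum_u\dim X_u,\qquad\dim T(X)\geq\sum_u\dim T_{u,u}(X_u). \]
\end{lemma}
\begin{proof}
Let $X_u$ be the projection of $X\cap(U_1^*\oplus\dots\oplus U_u^*)$ to $U_u^*$. Define $Y_u\subseteq V_u$ from $Y=T(X)$ in the same way. By rank--nullity, $\dim X=\sum_u\dim X_u$ and $\dim Y=\sum_u\dim Y_u$. A slice sends a vector $x_1+\dots+x_u\in X$, where $x_v\in U_v^*$, into $Y\cap(V_1\oplus\dots\oplus V_u)$. The $V_u$-component of the result is the image of $x_u$ under the corresponding slice of $T_{u,u}$. Hence $T_{u,u}(X_u)\subseteq Y_u$.
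\end{proof}

\begin{lemma}\label{lem:product}
\textup{(a)} A block diagonal tensor whose diagonal blocks are semistable of ratio $s$ is semistable of ratio $s$.
\textup{(b)} If $T$ and $T'$ are semistable of ratios $s$ and $s'$, then $T\otimes T'$ is semistable of ratio $ss'$.
\end{lemma}
\begin{proof}
Part (a) is immediate from Lemma~\ref{lem:triangular}. For (b), let $A$ and $A'$ range over the slices of $T$ and $T'$. Then
\[ (T\otimes T')(X)=\sum_A(A\otimes\id)X',\qquad\text{where }X'=\sum_{A'}(\id\otimes A')X. \]
The maps $\id\otimes A'$ are the slices of a block diagonal tensor whose diagonal blocks are copies of $T'$. So $\dim X'\geq s'\dim X$ by (a). In the same way, $\dim(T\otimes T')(X)\geq s\dim X'$.
\end{proof}

\subsection{Harder--Narasimhan filtration}\label{sec:hn}

A \emph{subrepresentation} of $T$ is a pair of subspaces $X\subseteq U^*$, $Y\subseteq V$ with $T(X)\subseteq Y$. An \emph{HN filtration} \cite{HN75,HdlP02} is a chain of subrepresentations
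\[ (0,0)=(X_0,Y_0)\subsetneq(X_1,Y_1)\subsetneq\dots\subsetneq(X_q,Y_q)=(U^*,V) \]
with the following property. Let the $u$-th \emph{subquotient} consist of the maps $X_u/X_{u-1}\to Y_u/Y_{u-1}$ induced by the slices, and let $n_u,m_u$ be the dimensions of these two spaces. Then the ratios $m_u/n_u\in[0,\infty]$ strictly increase, and each subquotient with $n_um_u\neq0$ is semistable.

Such a chain exists. Among the nonzero subrepresentations minimizing $\dim Y/\dim X$, take a maximal one as $(X_1,Y_1)$. Minimality of the ratio gives the required semistability. Every strictly larger subrepresentation has a strictly larger ratio, and hence so does every nonzero subrepresentation of the quotient $U^*/X_1\to V/Y_1$. Now continue in the quotient. The chain is also unique, but we will not need this.

It is convenient to split the chain and to index the pieces by their ratios.

\begin{definition}
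An \emph{HN decomposition} of $T$ consists of a finite set $\Sigma$ of positive rationals and direct sums $\bigoplus_{s\in\Sigma}U_s\subseteq U$ and $\bigoplus_{s\in\Sigma}V_s\subseteq V$ such that
\[ T=\sum_{s'\leq s}T_{s,s'},\qquad T_{s,s'}\in U_s\otimes V_{s'}\otimes W, \]
and each $T_{s,s}$ is semistable of ratio $s$. With $n_s=\dim U_s$ and $m_s=\dim V_s=sn_s$, we put
\[ Z_\rho(T)=\sum_{s\in\Sigma}n_s^\rho m_s^{1-\rho}=\sum_{s\in\Sigma}n_ss^{1-\rho}=\sum_{s\in\Sigma}m_ss^{-\rho}. \]
\end{definition}

Bases of $U,V,W$ are \emph{adapted} to an HN filtration if every $X_u$ is spanned by dual basis vectors and every $Y_u$ by basis vectors. In such bases $T$ is block triangular, with the subquotients on the diagonal. The basis vectors belonging to a subquotient of ratio $0$ or $\infty$ do not occur in $T$. Discarding them leaves an HN decomposition, for which $Z_\rho(T)$ is the sum in Theorem~\ref{thm:main}(ii).

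\begin{lemma}\label{lem:combine}
Given HN decompositions of $T$ and $T'$, the spaces $U_s\oplus U'_s$ and $V_s\oplus V'_s$ form one of $T\oplus T'$, where missing summands are zero. The spaces $\bigoplus_{ab=s}U_a\otimes U'_b$ and $\bigoplus_{ab=s}V_a\otimes V'_b$ form one of $T\otimes T'$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:product}(a). For the second, $T\otimes T'$ is the sum of the tensors $T_{a,c}\otimes T'_{b,d}$ with $c\leq a$ and $d\leq b$. Here $cd\leq ab$, with equality only if $c=a$ and $d=b$. So $T\otimes T'$ is block triangular, and its $(s,s)$ block is itself block diagonal, with blocks $T_{a,a}\otimes T'_{b,b}$ for $ab=s$. Lemma~\ref{lem:product} shows that it is semistable of ratio $s$.
\end{proof}

\subsection{An explicit spectral point}

\begin{proposition}\label{prop:Z}
For $\rho\in[0,1]$, the value $Z_\rho(T)$ does not depend on the HN decomposition. The map $Z_\rho$ is a spectral point with $Z_\rho(\ang{E,H,L})=E^\rho HL^{1-\rho}$. For $0<\rho<1$,
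\begin{equation}\label{eq:integral}
Z_\rho(T)=\rho(1-\rho)\int_0^\infty\kappa_T(t)\,t^{-1-\rho}\,dt.
\end{equation}
\end{proposition}
\begin{proof}
The linear maps of a restriction $T\geq S$ send each cover of $T$ to a cover of $S$, so $\kappa_T\geq\kappa_S$. In particular, we may assume $U=\bigoplus U_s$ and $V=\bigoplus V_s$ without changing $\kappa_T$. We claim that
\begin{equation}\label{eq:kappa-hn}
\kappa_T(t)=\sum_{s\in\Sigma}n_s\min(t,s).
\end{equation}
For the upper bound, take $X=\bigoplus_{s\leq t}U_s^*$ in \eqref{eq:kappa}, and note that $T(X)\subseteq\bigoplus_{s\leq t}V_s$. For the lower bound, Lemma~\ref{lem:triangular} and semistability give, for every $X$,
\[ t\codim X+\dim T(X)\geq\sum_s\bigl(t(n_s-\dim X_s)+s\dim X_s\bigr)\geq\sum_sn_s\min(t,s). \]

For $0<\rho<1$ we have
\[ \int_0^\infty\min(t,s)\,t^{-1-\rho}\,dt=\frac{s^{1-\rho}}{1-\rho}+\frac{s^{1-\rho}}{\rho}=\frac{s^{1-\rho}}{\rho(1-\rho)}, \]
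so \eqref{eq:kappa-hn} implies \eqref{eq:integral}. Thus $Z_\rho$ is independent of the decomposition and monotone under restriction. Both properties extend to $\rho\in\{0,1\}$ by continuity in $\rho$.

Additivity and multiplicativity follow from Lemma~\ref{lem:combine}. Finally, $\ang{E,1,1}$, $\ang{1,H,1}$ and $\ang{1,1,L}$ are semistable by inspection, with $(n,m)$ equal to $(E,1)$, $(H,H)$ and $(1,L)$. Their product $\ang{E,H,L}$ therefore has the stated value, which includes the normalization.
\end{proof}

\section{Compression over any field}

We need one fact about spaces of low-rank matrices. Over large fields it goes back to Flanders \cite{Fla62}, with $r$ in place of $2r$. The halving argument for arbitrary fields follows the treatment of quadratic forms by Haramaty and Shpilka \cite{HS10}; see also \cite[\S6.1]{BCLSZ23}.

\begin{lemma}\label{lem:flanders}
Let $\calA$ be a linear space of matrices over any field, with maximum rank $r$. Then the domain has a subspace $X$ with $\codim X\leq2r$ and $\dim\calA X\leq2r$, where $\calA X=\sum_{A\in\calA}AX$.
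\end{lemma}
\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Take $A\in\calA$ of rank $r$, and bases in which $A=\left(\begin{smallmatrix}I_r&0\\0&0\end{smallmatrix}\right)$. The lower right corners of the matrices in $\calA$ form a space $\calA'$ of maps $\ker A\to\operatorname{coker}A$. Let $r'$ be its maximum rank, and take $B\in\calA$ whose corner contains an invertible $r'\times r'$ submatrix $D$.

The Schur complements of $D$ in $B$ and in $A+B$ both have rank at most $r-r'$. Since $A$ vanishes on all rows and columns through $D$, they differ by a matrix of rank $r$. Thus $r\leq2(r-r')$, that is, $2r'\leq r$. By induction, some $X\subseteq\ker A$ has codimension at most $r$ in $\ker A$ and satisfies $\dim\calA'X\leq r$. As $\codim\ker A=\dim\im A=r$, this $X$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
Let $T$ be the tensor, and put $s=m/n\geq1$, $H=\ceil{n/8}$ and $p=\ceil{s/2}$.

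\emph{Choosing the slices.} Let $Y_0=0$. For $l=1,\dots,p$, choose a slice $A_l$ whose rank $r_l$ as a map $U^*\to V/Y_{l-1}$ is as large as possible, and set $Y_l=Y_{l-1}+\im A_l$. Then $\dim Y_{l-1}\leq(p-1)n\leq sn/2$. Lemma~\ref{lem:flanders}, applied to the slices modulo $Y_{l-1}$, together with semistability, gives a subspace $X$ with
\begin{equation}\label{eq:greedy}
s(n-2r_l)\leq\dim T(X)\leq\dim Y_{l-1}+2r_l.
\end{equation}
The right side is at most $s(n/2+2r_l)$, so $r_l\geq n/8$. Hence $K_l=A_l^{-1}(Y_{l-1})$ has codimension at least $H$ in $U^*$.

\emph{Choosing the vectors.} Identify $U^*$ with $\bbF^n$, and draw $x_1,\dots,x_H$ independently and uniformly from $\{0,1\}^n$. A subspace of dimension $d$ contains at most $2^d$ points of $\{0,1\}^n$, because some $d$ coordinates determine its elements (an observation of Odlyzko \cite{Odl88}). Call $l$ \emph{good} if $x_1,\dots,x_H$ are linearly independent modulo $K_l$. The span of $K_l$ and $x_1,\dots,x_{i-1}$ has codimension at least $H-i+1$, so $l$ is good with probability at least
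\[ \prod_{j=1}^H(1-2^{-j})\geq\frac12\Bigl(1-\sum_{j\geq2}2^{-j}\Bigr)=\frac14. \]
Fix an outcome with at least $p/4\geq s/8$ good indices, and a set $G$ of $\ceil{s/8}$ of them.

\emph{The restriction.} The vectors $A_lx_i$ with $l\in G$ and $1\leq i\leq H$ are linearly independent. Indeed, those with index $l$ are independent modulo $Y_{l-1}$, which contains all those with smaller index. Apply to $U$ the map with coordinates $x_1,\dots,x_H$, and to $W$ the map whose coordinates are the functionals defining the slices $A_l$, $l\in G$. This restricts $T$ to
\[ \sum_{i=1}^H\sum_{l\in G}e_i\otimes A_lx_i\otimes e_l. \]
Sending each $A_lx_i$ to its own variable $y_{il}$ gives $\ang{1,H,|G|}$.
\end{proof}

\begin{remark}\label{rem:infinite}
Over an infinite field, Flanders' bound replaces $2r_l$ by $r_l$ in \eqref{eq:greedy}, and generic vectors $x_i$ make every index good. For any integer $1\leq p\leq m/n$, the same proof then gives $T\geq\ang{1,\ceil{(m-(p-1)n)n/(n+m)},p}$. This is exactly \cite[Theorem~6.2]{ALP26}.
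\end{remark}

\section{Main theorem}

Throughout this section, $\rho\in[0,1]$, $\theta=(\rho,1-\rho,0)$ and $T\neq0$. We say that a spectral point $\phi$ has \emph{parameter $\rho$} if $\phi(\ang{E,H,L})=E^\rho HL^{1-\rho}$ for all $E,H,L$.

\subsection{Values on matrix multiplication}

\begin{lemma}\label{lem:edge}
A spectral point $\phi$ with $\phi(\ang{1,h,1})=h$ for some $h\geq2$ has a parameter $\rho\in[0,1]$.
\end{lemma}
\begin{proof}
The function $n\mapsto\phi(\ang{n,1,1})$ is nondecreasing, completely multiplicative, and equal to $1$ at $n=1$. Comparing $n^k$ with the neighbouring powers of $2$, as $k\to\infty$, shows that it equals $n^\alpha$ for some $\alpha\geq0$. The same holds in the other two positions, so $\phi(\ang{E,H,L})=E^\alpha HL^\beta$ with $\alpha,\beta\geq0$. Since $\ang{2,1,2}\geq\ang{1,2,1}$, we have $\alpha+\beta\geq1$.

For the reverse inequality we use Sch\"onhage's identity \cite[Lemma~6.1]{Sch81}. Let $n\geq2$, and take variables $u_{ij},v_{ij}$ for $i,j<n$. Extend them to $n\times n$ arrays by requiring $u_{in}=v_{nj}=0$ and $\sum_iu_{ij}=\sum_jv_{ij}=0$. Then
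\begin{multline*}
\sum_{i,j\leq n}(x_i+\varepsilon u_{ij})(y_j+\varepsilon v_{ij})(z+\varepsilon^2z_{ji})-\Bigl(\sum_ix_i\Bigr)\Bigl(\sum_jy_j\Bigr)z\\
=\varepsilon^2\Bigl(\sum_{i,j\leq n}x_iy_jz_{ji}+\sum_{i,j<n}u_{ij}v_{ij}z\Bigr)+O(\varepsilon^3).
\end{multline*}
The coefficient of $\varepsilon^2$ is $S=\ang{n,1,n}\oplus\ang{1,(n-1)^2,1}$. Taking the coefficient of $\varepsilon^{2N}$ in the $N$-th tensor power writes $S^{\otimes N}$ as a sum of at most $(2N+1)^2(n^2+1)^N$ rank-one tensors. By \eqref{eq:subadd}, letting $N\to\infty$,
\[ n^{\alpha+\beta}+(n-1)^2=\phi(S)\leq n^2+1. \]
So $n^{\alpha+\beta}\leq2n$ for all $n\geq2$, and $\alpha+\beta\leq1$. Take $\rho=\alpha$.
\end{proof}

\subsection{Two bounds on the support functional}

\begin{lemma}\label{lem:types}
If a spectral point $\phi$ has parameter $\rho$, then $\phi(T)\leq\zeta^\theta(T)$.
\end{lemma}
\begin{proof}
Fix any bases and let $\Phi=\supp T$. The terms of $T^{\otimes N}$ are indexed by $\Phi^N$. Let $T_P$ be the sum of those of type $P$. It involves $a\leq2^{N\eH(P_1)}$ basis vectors in the first mode and $b\leq2^{N\eH(P_2)}$ in the second. Hence
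\[ \phi(T_P)\leq\phi(\ang{a,1,b})=a^\rho b^{1-\rho}\leq2^{N\eH_\theta(\Phi)}. \]
By \eqref{eq:subadd}, $\phi(T)^N\leq(N+1)^{|\Phi|}2^{N\eH_\theta(\Phi)}$. Take $N$-th roots and let $N\to\infty$.
\end{proof}

\begin{lemma}\label{lem:gibbs}
If $\Phi$ is the support of $T$ in bases adapted to an HN filtration, then $2^{\eH_\theta(\Phi)}\leq Z_\rho(T)$.
\end{lemma}
\begin{proof}
Use the HN decomposition given by these bases, and write $Z=Z_\rho(T)$. Put $a_i=s^{1-\rho}/Z$ if the $i$-th basis vector of $U$ lies in $U_s$, and $b_j=s^{-\rho}/Z$ if the $j$-th basis vector of $V$ lies in $V_s$. Give the remaining basis vectors weight zero. Then $a$ and $b$ are probability vectors. Every $(i,j,k)\in\Phi$ lies in a block $(s,s')$ with $s'\leq s$, so
\[ a_i^\rho b_j^{1-\rho}=(s/s')^{\rho(1-\rho)}/Z\geq1/Z. \]
By Gibbs' inequality, every $P\in\calP(\Phi)$ satisfies
\[ \rho\eH(P_1)+(1-\rho)\eH(P_2)\leq-\sum_{(i,j,k)\in\Phi}P(i,j,k)\log\bigl(a_i^\rho b_j^{1-\rho}\bigr)\leq\log Z.\qedhere \]
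\end{proof}

With $\phi=Z_\rho$, these two lemmas already prove parts (i) and (ii) of Theorem~\ref{thm:main}. Compression is needed only for (iii) and (iv).

\subsection{Extracting matrix multiplication}

\begin{lemma}\label{lem:extract}
We have $Z_\rho(T)\leq\xi_\rho(T)$.
\end{lemma}
\begin{proof}
Take an HN decomposition of $T$, with set of ratios $\Sigma$. By Lemma~\ref{lem:combine}, $T^{\otimes N}$ has one whose ratios are the products of $N$ elements of $\Sigma$. There are at most $(N+1)^{|\Sigma|}$ such products. So some diagonal block $S$, of dimensions $(n,m)$, satisfies
\[ n^\rho m^{1-\rho}\geq Z_\rho(T)^N/(N+1)^{|\Sigma|}. \]
This block is semistable, and it is a restriction of $T^{\otimes N}$ by projection. If $n\leq m$, Theorem~\ref{thm:compress} gives $S\geq\ang{1,\ceil{n/8},\ceil{m/(8n)}}$. If $n>m$, we exchange the first two modes, using \eqref{eq:sym}, and get $S\geq\ang{\ceil{n/(8m)},\ceil{m/8},1}$. In both cases $T^{\otimes N}\geq\ang{E,H,L}$ with
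\[ E^\rho HL^{1-\rho}\geq\frac{n^\rho m^{1-\rho}}{64}\geq\frac{Z_\rho(T)^N}{64(N+1)^{|\Sigma|}}. \]
Take $N$-th roots and let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:integral}]
Let $\phi$ be any spectral point with parameter $\rho$. By Proposition~\ref{prop:Z}, $Z_\rho$ is one. If $T^{\otimes N}\geq\ang{E,H,L}$, then $\phi(T)^N\geq E^\rho HL^{1-\rho}$, so $\xi_\rho(T)\leq\phi(T)$. Let $\Phi$ be the support of $T$ in any adapted bases. Lemmas~\ref{lem:extract}, \ref{lem:types} and~\ref{lem:gibbs} give
\[ Z_\rho(T)\leq\xi_\rho(T)\leq\phi(T)\leq\zeta^\theta(T)\leq2^{\eH_\theta(\Phi)}\leq Z_\rho(T). \]
So equality holds throughout. This proves (i)--(iii), and shows that $\zeta^\theta$ is the only spectral point with parameter $\rho$. Part (iv) now follows from Lemma~\ref{lem:edge}, and Theorem~\ref{thm:integral} from \eqref{eq:integral}.
\end{proof}

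\subsection{Asymptotic commutative rank}

The \emph{commutative rank} $\CR(T)$ is the rank of $\sum_kz_kA_k$ over the rational function field $\bbF(z_1,z_2,\dots)$, where the $A_k$ span the slices of $T$. In \cite{ALP26}, the next formula is deduced from an abstract minimization theorem for preordered semirings. Here it comes from \eqref{eq:kappa-hn} at $t=1$.

\begin{corollary}[{\cite[Theorem~8.11]{ALP26}}]\label{cor:acr}
Over any field,
\[ \lim_{N\to\infty}\CR(T^{\otimes N})^{1/N}=\min_{\rho\in[0,1]}\zeta^{(\rho,1-\rho,0)}(T). \]
\end{corollary}
\begin{proof}
If the slices of a tensor $S$ have maximum rank $r$, then $r\leq\CR(S)\leq\kappa_S(1)\leq4r$, the last step by Lemma~\ref{lem:flanders}. So we may replace $\CR(T^{\otimes N})$ by $\kappa_{T^{\otimes N}}(1)$. By Lemma~\ref{lem:combine} and \eqref{eq:kappa-hn},
\[ \kappa_{T^{\otimes N}}(1)=\sum_{s_1,\dots,s_N\in\Sigma}\min(n_{s_1}\cdots n_{s_N},\;m_{s_1}\cdots m_{s_N}). \]
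Grouping the sequences by type gives
\[ \lim_{N\to\infty}\frac1N\log\kappa_{T^{\otimes N}}(1)=\max_{P\in\calP(\Sigma)}\ \min_{\rho\in[0,1]}\Bigl(\eH(P)+\sum_sP(s)\log\bigl(n_s^\rho m_s^{1-\rho}\bigr)\Bigr). \]
The expression in parentheses is continuous, concave in $P$ and affine in $\rho$, and both domains are compact and convex. The minimax theorem therefore lets us exchange the two optimizations. By Gibbs' inequality, the maximum over $P$ is $\log Z_\rho(T)=\log\zeta^{(\rho,1-\rho,0)}(T)$.
\end{proof}

\end{document}
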